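# A Sharp Threshold for Uniform Last-Iterate Rates of the Self-Adaptive Subgradient Extragradient Algorithm on Monotone Bilevel Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The algorithm of Plubtieng and Yuying for bilevel systems of $N$ equilibrium problems averages $N$ subgradient extragradient steps. Each step has its own self-adaptive step size, so the Lipschitz-type constant $L$ need not be known. We ask whether the residual of the last iterate tends to zero at any rate that is uniform over monotone problems with given constants, in all dimensions. We take equal weights, a common initial step size $\lambda$, the parameter sequences of the original experiments, and a fixed, sufficiently large bound on the initial data. A uniform rate then exists if and only if $N=1$ or $2\lambda L\le\mu$, where $\mu$ is the tolerance of the step size rule. For a system, therefore, a rate exists exactly when the rule can never act. For variational inequalities with $N\ge4$ we also find the exact threshold, and the counterexamples are matrices. If the $N$ step sizes are replaced by their minimum, a uniform polylogarithmic rate holds for every $L$.

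**Keywords:** bilevel system of equilibrium problems; subgradient extragradient algorithm; self-adaptive step size; last-iterate convergence; lower bound

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f,g_1,\dots,g_N:H\times H\to\mathbb R$ vanish on the diagonal. Write $\Omega$ for the set of $x\in C$ such that $g_i(x,y)\ge0$ for all $y\in C$ and all $i$. The bilevel system of equilibrium problems is:

$$\text{find }p\in\Omega\text{ such that }f(p,y)\ge0\text{ for all }y\in\Omega.\tag{1}$$

Korpelevich's extragradient method [2] was extended to equilibrium problems by Quoc, Muu and Nguyen [3]. Censor, Gibali and Reich [4] replaced its second projection by a projection onto a half-space. Parallel versions for systems appear in [5], and nonincreasing self-adaptive step sizes in [6,7]. Plubtieng and Yuying [1] combined these devices with inertia and a hybrid steepest descent step. Their MISE Algorithm averages $N$ extragradient steps and adapts the $N$ step sizes separately. They established strong convergence to the solution of (1), without a rate.

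For a single monotone Lipschitz variational inequality, the last iterate is well understood. With a constant step size, the extragradient residual has worst-case order $n^{-1/2}$, by Golowich et al. [8], Gorbunov, Loizou and Gidel [9], and Cai, Oikonomou and Zheng [10]. Recently, Shen and Kılınç-Karzan [11] and Chu, Liu and Huang [12] obtained last-iterate rates with adaptive step size rules of their own. So for one problem, ignorance of the Lipschitz constant is compatible with a last-iterate rate.

This suggests a question about the design of [1]: *does a last-iterate rate survive when each member of a system adapts its own step size?* We answer it for monotone bifunctions, with equal weights, a common initial step size $\lambda$, and the sequences $\alpha_n,\varepsilon_n$ used in the experiments of [1]. Rates are required to be uniform over all dimensions and all problems with given constants. The negative results assume that the fixed bound on the initial data is large enough.

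- If the step sizes are synchronized by taking their minimum, the residual is $O((\log n)^{-a})$ for some $a>0$, for all $N$, $L$ and $\lambda$ (Theorem 1).
- The MISE Algorithm itself has a uniform rate if and only if $N=1$ or $2\lambda L\le\mu$. Otherwise, for every large $n$ there is a problem whose residual at iteration $n$ exceeds a fixed positive constant (Theorem 2).
- For $\ell$-Lipschitz variational inequalities and $N\ge4$, the exact condition is $\lambda\ell\le\sqrt{\mu/(2-\mu)}$. Above this threshold there is no uniform rate even for unconstrained linear problems (Theorem 3).

The counterexamples use rotations that cancel in the average. A tiny change in one step size spoils the cancellation and moves the iterate to a place where a much faster rotation is being cancelled. This can be repeated arbitrarily often with a small total change in the step sizes.

That unequal local steps reweight an average is familiar from federated optimization [13]. The proof of Theorem 1 compares a trajectory with its time shift, as in nonlinear semigroup theory, and uses Widman's hole-filling device [14].

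## 2. Preliminaries

Fix $N\ge1$, $L>0$, $0<\beta\le L_f$ and $R>0$. We write $\partial_2g(x,y)$ for the subdifferential of $g(x,\cdot)$ at $y$, and $N_C$ for the normal cone of $C$.

**Conditions I.** Each $f(x,\cdot)$ is convex and continuous, and $\partial_2f(x,x)=\{F(x)\}$, where $F$ is $\beta$-strongly monotone and $L_f$-Lipschitz on $H$.

**Conditions II.** For each $i$ and all $x,y,z\in H$, the function $g_i(x,\cdot)$ is convex and continuous, $g_i(x,y)+g_i(y,x)\le0$, and

$$g_i(x,z)-g_i(x,y)-g_i(y,z)\le L\left(\|x-y\|^2+\|y-z\|^2\right).\tag{2}$$

A problem with starting points $x_0,x_1$ is *admissible* if it satisfies these conditions and has a solution $p$ with

$$\|x_1-p\|\le R,\qquad\|F(p)\|\le\beta R.\tag{3}$$

Our counterexamples are finite-dimensional and continuous, so they also satisfy the hypotheses of [1].

**Lemma 1** ([15]; see also [1], Lemma 3)**.** *If $0<\gamma<2\beta/L_f^2$ and $0<\alpha<1$, then $I-\alpha\gamma F$ is Lipschitz with constant $1-\alpha\tau_F$, where $\tau_F=1-\sqrt{1-\gamma(2\beta-\gamma L_f^2)}\in(0,1]$.*

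The next fact is standard.

**Lemma 2.** *If $A$ is a monotone matrix and $\|A\|\le1$, then $\|I-A+A^2\|\le1$.*

**Proof.** For $y=w-Aw$ and $z=w-Ay$, we have $\|z\|^2=\|w\|^2-\|Aw\|^2+\|A^2w\|^2-2\langle Ay,y\rangle$. □

## 3. Main Results

**MISE Algorithm** [1]. Fix $\theta\ge0$, $\lambda>0$, $\mu\in(0,1)$ and $0\le\gamma<2\beta/L_f^2$. Put $\alpha_n=1/(n+1)$, $\varepsilon_n=\alpha_n^2$ and $\lambda_1^i=\lambda$.

**Step 1.** Set $w_n=x_n+\theta_n(x_n-x_{n-1})$, where $\theta_n=\min\{\theta,\varepsilon_n/\|x_n-x_{n-1}\|\}$ and $\varepsilon_n/0=\infty$.

**Step 2.** Set $y_n^i=\arg\min_{y\in C}\{\lambda_n^ig_i(w_n,y)+\frac12\|y-w_n\|^2\}$.

**Step 3.** Take $u_n^i\in\partial_2g_i(w_n,y_n^i)$ with $w_n-\lambda_n^iu_n^i-y_n^i\in N_C(y_n^i)$. Set

$$H_n^i=\{x:\langle w_n-\lambda_n^iu_n^i-y_n^i,x-y_n^i\rangle\le0\},\qquad z_n^i=\arg\min_{y\in H_n^i}\{\lambda_n^ig_i(y_n^i,y)+\tfrac12\|y-w_n\|^2\}.$$

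**Step 4.** Set $z_n=\frac1N\sum_iz_n^i$ and $x_{n+1}=z_n-\alpha_n\gamma F(z_n)$.

**Step 5.** Put $s_n^i=w_n-y_n^i$, $t_n^i=z_n^i-y_n^i$ and $\Delta_n^i=g_i(w_n,z_n^i)-g_i(w_n,y_n^i)-g_i(y_n^i,z_n^i)$. If $\Delta_n^i\le0$, keep the step size. Otherwise set

$$\lambda_{n+1}^i=\min\left\{\lambda_n^i,\ \frac{\mu(\|s_n^i\|^2+\|t_n^i\|^2)}{2\Delta_n^i}\right\}.\tag{4}$$

In the *synchronized variant*, every $\lambda_{n+1}^i$ is then replaced by $\min_i\lambda_{n+1}^i$.

**Remark 1.** The subgradient in Step 3 comes from the optimality condition of Step 2. This choice ensures $C\subseteq H_n^i$, which [1] also uses. We allow $\theta=\gamma=0$, so all results cover the plain parallel method as well.

The *residual* is $r_n=\max_i\|w_n-y_n^i\|$. It vanishes exactly when $w_n\in\Omega$. Let $\mathcal R_n$ be the supremum of $r_n$ over all admissible problems in all Hilbert spaces. A *uniform rate* exists if $\mathcal R_n\to0$. We also use

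$$\rho_n^2=\frac1N\sum_i\left(\|s_n^i\|^2+\|t_n^i\|^2\right),\qquad\text{so that }r_n\le\sqrt N\rho_n.$$

Until the end of the proof of Theorem 1, implied constants depend only on $N,L,\beta,L_f,R,\lambda,\mu,\gamma$. The next lemma is the computation of [1], Lemmas 4 and 5, with an arbitrary comparison point.

**Lemma 3.** *In both variants, $\min\{\lambda,\mu/(2L)\}\le\lambda_{k+1}^i\le\lambda_k^i$. Moreover, for all $x\in C$,*

$$\|z_k^i-x\|^2-\|w_k-x\|^2+\Big(1-\mu\frac{\lambda_k^i}{\lambda_{k+1}^i}\Big)\left(\|s_k^i\|^2+\|t_k^i\|^2\right)\le2\lambda_k^ig_i(y_k^i,x).\tag{5}$$

**Proof.** The first assertion follows from (2) and (4). Drop the indices and write $l=\lambda_k^i$. For $x\in H_k^i$, the definition of the half-space and the optimality of $z$ give

$$l\,(g(w,x)-g(w,y))\ge\langle s,x-y\rangle,\tag{6}$$

$$l\,(g(y,x)-g(y,z))\ge\langle w-z,x-z\rangle.\tag{7}$$

Add (6), evaluated at $z$, to (7). Expanding the inner products gives

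$$2lg(y,x)\ge\|z-x\|^2-\|w-x\|^2+\|s\|^2+\|t\|^2-2l\Delta.$$

Finally, $2\lambda_{k+1}^i\Delta\le\mu(\|s\|^2+\|t\|^2)$ by (4). □

Call $k$ *exceptional* if $\lambda_{k+1}^i<\sqrt\mu\,\lambda_k^i$ for some $i$. By Lemma 3 there are $O(1)$ exceptional indices.

**Lemma 4.** *In both variants, every admissible problem satisfies:*

*(a) $\|w_k-p\|=O(1)$, $\rho_k=O(1)$ and $\|w_{k+1}-z_k\|=O(1/k)$;*

*(b) $\sum_{k=m}^{2m}\rho_k^2=O(1)$;*

*(c) $\rho_{k+1}=O(\rho_k+1/k)$.*

**Proof.** Keep the notation of the previous proof, and put $\vartheta=1/(1+4\lambda L)$. Apply (6) and (2) at $y+\vartheta t$, then convexity, and then (7) with $x=y$. This gives

$$\vartheta\langle s,t\rangle\le\vartheta\left(\langle s,t\rangle-\|t\|^2\right)+lL\left(\|s\|^2+\vartheta^2\|t\|^2\right).$$

Hence $\|t\|=O(\|s\|)$.

Next suppose that $\bar y\in C$ and $e\ge0$ satisfy $g(\bar y,x)\ge-e\|x-\bar y\|-e^2$ for all $x\in C$. We claim that

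$$\|s\|=O(\|w-\bar y\|+e).\tag{8}$$

Put $d=y-\bar y$. By (2) and monotonicity,

$$g(\bar y,\bar y+\vartheta d)\le g(w,\bar y+\vartheta d)-g(w,\bar y)+L\left(3\|w-\bar y\|^2+2\vartheta^2\|d\|^2\right).$$

By convexity and (6), the first difference on the right is at most $(\vartheta/l)\langle w-\bar y-d,d\rangle$. The left side is at least $-e\vartheta\|d\|-e^2$. Since $2\vartheta lL\le\frac12$, we obtain $\|d\|=O(\|w-\bar y\|+e)$, and (8) follows.

Taking $\bar y=p$ and $e=0$ gives $\rho_k=O(\|w_k-p\|)$, so $\|z_k-p\|=O(\|w_k-p\|)$ for every $k$. If $k$ is not exceptional, (5) gives the stronger inequality

$$\|z_k-p\|^2\le\|w_k-p\|^2-(1-\sqrt\mu)\rho_k^2.\tag{9}$$

By Lemma 1 and (3), or trivially when $\gamma=0$,

$$\|w_{k+1}-p\|\le\max\{\|z_k-p\|,O(1)\}+\varepsilon_{k+1}.$$

These estimates prove (a). Summing (9) then proves (b).

For (c), inequality (5) shows that $\bar y=y_k^i$ satisfies the hypothesis of (8) with $e=O(\rho_k)$. Apply (8) at iteration $k+1$. □

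By (b), both variants satisfy $\min_{n\le k\le2n}r_k=O(n^{-1/2})$. They differ in the behavior of the last iterate.

**Theorem 1.** *For the synchronized variant, there is $a>0$, depending only on the fixed constants, such that $\mathcal R_n=O((\log n)^{-a})$.*

**Proof.** Write $\lambda_k$ for the common step size. Put $\mu_k=\mu\lambda_k/\lambda_{k+1}$ and $d_k=w_k-z_k$, so that $\|d_k\|=O(\rho_k)$.

**Step 1: Comparing two iterations.** Use (5) at iteration $k$ with $x=y_j^i=w_j-s_j^i$, and at iteration $j$ with $x=y_k^i$. Divide by $\lambda_k$ and $\lambda_j$, respectively, and add. The right side is nonpositive by monotonicity. Since the step sizes do not depend on $i$, averaging over $i$ gives

$$-2\Big\langle\frac{d_k}{\lambda_k}-\frac{d_j}{\lambda_j},w_k-w_j\Big\rangle\le-\frac{\|d_k\|^2+(1-\mu_k)\rho_k^2}{\lambda_k}+O(\rho_k\rho_j+\rho_j^2).\tag{10}$$

**Step 2: Comparing two time scales.** Fix $n\ge4$. Let $E(m)=\sum_{k=n-m+1}^n\rho_k^2$, and let $B$ be the sum of $\rho_k^2$ over the exceptional $k\in(n-\sqrt n,n]$. Suppose that $m+m^2\le\sqrt n$, and put $E'=E(m+m^2)-E(m)$. We show that

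$$E(m)\le K\left(E'+B+n^{-1/2}\right)\quad\text{with }K=O(1).\tag{11}$$

Let $\tau_k=\sum_{j<k}\lambda_j$, and let $X$ be the piecewise affine curve with $X(\tau_k)=w_k$. Set

$$h=\tau_{n+1}-\tau_{n+1-m},\qquad\Phi(\tau)=\|X(\tau)-X(\tau-h)\|^2.$$

The indices counted in $E'$ form $m$ blocks of length $m$. One of these, say $\{b-m,\dots,b-1\}$, contributes at most $E'/m$. The step sizes are nonincreasing, so $\tau_b-h\ge\tau_{b-m}$. Therefore

$$\Phi(\tau_b)\le m\sum_{k=b-m}^{b-1}\|w_{k+1}-w_k\|^2=O(E'+1/n).$$

For $\tau\in[\tau_b,\tau_{n+1})$, write $\tau=\tau_k+\vartheta\lambda_k$ with $0\le\vartheta<1$, and define $j$ by $\tau-h\in[\tau_j,\tau_{j+1})$. Then $b-m\le j\le n-m$. By Lemma 4(a) and (10), almost everywhere,

$$\Phi'(\tau)\le\frac{(2\vartheta-1)\|d_k\|^2-(1-\mu_k)\rho_k^2}{\lambda_k}+O(\rho_k\rho_j+\rho_j^2+1/n).$$

The term containing $2\vartheta-1$ integrates to zero over each step. Integrating and using $\Phi(\tau_{n+1})\ge0$, we get

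$$\sum_{k=b}^n(1-\mu_k)\rho_k^2\le O\left(E'+\sqrt{E(m)E'}+n^{-1/2}\right).$$

The left side is at least $(1-\sqrt\mu)E(m)-O(B)$. Young's inequality now gives (11).

**Step 3: Iterating.** Adding $KE(m)$ to both sides of (11) yields

$$E(m)\le\frac K{K+1}E(m+m^2)+B+n^{-1/2}.$$

The sequence $m_0=1$, $m_{r+1}=m_r+m_r^2$ satisfies $m_r<2^{2^r}$. We can thus apply this inequality $\log_2\log n-O(1)$ times. Lemma 4(b) gives, for some $a>0$,

$$\rho_n^2=O\left((\log n)^{-2a}+B\right).$$

Finish by induction on the number of exceptional indices not exceeding $n$. If there are none, then $B=0$. Otherwise each term of $B$ is $O(\rho_{k-1}^2+k^{-2})$ by Lemma 4(c), and the induction hypothesis applies at $k-1$. Bounded values of $n$ are covered by Lemma 4(a). The induction has only $O(1)$ stages, so the constants remain uniform. □

We now prepare the lower bounds, for which $R\ge10^8$.

*Normalization.* Multiplying the $g_i$ by $\lambda$, we may assume $\lambda=1$. After rescaling the space, we may also assume that $R=2$ and that the inertial term at iteration $k$ has norm at most $10^{-7}\varepsilon_k$. We take

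$$C=H,\qquad x_0=x_1=\bar x,\qquad f(x,y)=\beta\langle x-\bar x,y-x\rangle,\qquad\|\bar x\|\le2.$$

In our examples $0\in\Omega$, so $p=P_\Omega\bar x$ satisfies (3). Also $H_k^i=H$. Since $\gamma\beta<2$,

$$x_{k+1}=(1-\gamma\beta\alpha_k)z_k+\gamma\beta\alpha_k\bar x,\qquad0\le\gamma\beta\alpha_k<1.\tag{12}$$

*Rotations and scales.* For orthonormal $e,e'$, let $e\wedge e'$ be the skew map $x\mapsto\langle e,x\rangle e'-\langle e',x\rangle e$. It generates the rotation from $e$ toward $e'$. For small $\delta\le2^{-20}$, large $J$ and indices in $\{0,\dots,J\}$, define

$$\delta_j=2^{j-J}\delta,\qquad\sigma_J=\delta^{20},\qquad\sigma_{j-1}=\delta_j\sigma_j,$$

$$\omega_j=\delta_j\sigma_j,\qquad\kappa_j=\sigma_j/\delta_j,\qquad\nu_j=\sigma_j/\delta_j^3.$$

From now on, implied constants depend only on $N$, $\mu$ and the normalized $L$. Downward induction gives $\sigma_j\le\delta_j^{20}$. Consequently,

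$$\omega_{j-1}=\tfrac12\delta_j\omega_j,\qquad\nu_{j-3}=64\sigma_j,\qquad\sum_{i\le j+2}\nu_i^2=O(\delta_j\omega_{j-1}).\tag{13}$$

**Theorem 2.** *Consider the MISE Algorithm.*

*(a) If $N=1$ or $2\lambda L\le\mu$, then $\mathcal R_n=O((\log n)^{-a})$ for some $a>0$.*

*(b) If $N\ge2$, $2\lambda L>\mu$ and $R\ge10^8$, then $\liminf_{n\to\infty}\mathcal R_n>0$.*

**Proof.** If $2\lambda L\le\mu$, no step size ever changes, by Lemma 3. In both cases of (a), the algorithm therefore coincides with its synchronized variant, and Theorem 1 applies.

For (b), normalize as above. Choose $L'$ and $0<\eta\le\mu/2$ such that

$$L'+\eta\le L,\qquad L'-\eta>\mu/2.$$

We take a large constant $c$, then a sufficiently small $\delta\le c^{-2}$, and then any sufficiently large $n$.

Let $J$ be the least integer for which $\sigma_1\le n^{-3/4}$. Then $\sigma_2>n^{-3/4}$, and

$$\omega_1\ge\tfrac12\sigma_2^{1.1}\ge\tfrac12n^{-0.825},\qquad\kappa_2\le\sigma_1^{0.9}\le n^{-0.675}.\tag{14}$$

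**Step 1: The bifunctions.** Let $H=\mathbb R^J\times\mathbb R\times\mathbb R^{2n}$, with coordinates $x=(\xi,v,\zeta)$. Let $e_1,\dots,e_J$ be the standard basis of $\mathbb R^J$, and let $Z$ be the nilpotent forward shift on $\mathbb R^{2n}$. Put $l_1=1$ and $l_{j+1}=l_j-\delta_j$, so that $l_J\ge1-\delta$. With $\Gamma=\operatorname{diag}(\kappa_1,\dots,\kappa_J)$ and $\phi(x)=\|\Gamma\xi\|$, define

$$B_1=\eta^{-1}\Gamma^2+\sum_{j=1}^{J-1}\sigma_j\,e_j\wedge e_{j+1},\qquad B_2=\eta^{-1}\Gamma^2-\sum_{j=1}^{J-1}l_j\sigma_j\,e_j\wedge e_{j+1},$$

$$M_1x=\big(B_1\xi,\ \eta v-\phi(x),\ 0\big),\qquad M_2x=\big(B_2\xi,\ \eta v+2\phi(x),\ \tfrac\eta2(\zeta-Z\zeta)\big).$$

Both $M_i$ are monotone, because

$$2|\phi(x)-\phi(x')|\,|v-v'|\le\eta^{-1}\|\Gamma(\xi-\xi')\|^2+\eta|v-v'|^2.$$

They are $2\eta$-Lipschitz, and $\|B_i\xi\|=O(\delta)\phi(x)$.

Put $\chi_0=(2L'/c)^{1/2}<1$. For continuous functions $b:H\to\mathbb R$ and $\chi:H\to[0,\chi_0]$, to be chosen later, let

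$$h(x,y)=-\frac c2\Big(\chi(x)|b(x)-v(x)|-|v(y)-b(x)|\Big)_+^2.$$

The triangle inequality gives $-L'\|x-y\|^2\le h(x,y)\le0$. Also, $y\mapsto\frac c2v(y)^2+h(x,y)$ is convex. Indeed, for $d\ge0$ the function $r^2-(d-|r|)_+^2$ equals $2d|r|-d^2$ on $[-d,d]$ and $r^2$ elsewhere, so it is convex.

Set $g_i=0$ for $i>2$, and

$$g_1(x,y)=\langle M_1x,y-x\rangle+\tfrac c2\left(v(y)^2-v(x)^2\right)+h(x,y),$$

$$g_2(x,y)=\langle M_2x,y-x\rangle+\tfrac c2\left(v(y)^2-v(x)^2\right).$$

For every choice of $b$ and $\chi$, Conditions II hold and $0\in\Omega$. The constant in (2) is at most $L'+\eta$ for $g_1$ and at most $\eta$ for $g_2$. Thus $\lambda_k^2\equiv1$. Likewise, $\lambda_k^1$ does not change at an iteration where $\chi(w_k)=\chi(y_k^1)=0$.

**Step 2: A schedule that moves $e_1$ to $e_J$.** Put $n_j=\lceil\pi N/(2\omega_j)\rceil$. Suppose that $\lambda_k^1$ first equals $l_1$, then $l_2$ for $n_1$ iterations, then $l_3$ for $n_2$ iterations, and so on. Arrange that the last of the $n_{J-1}$ iterations with value $l_J$ is iteration $n-1$. By (14), $\sum_jn_j=o(n)$.

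Whatever $h$ is, the $\xi$-component of $z_k$ is obtained from that of $w_k$ by the matrix

$$U(l)=I-\frac1N\left(lB_1+B_2-l^2B_1^2-B_2^2\right),\qquad l=\lambda_k^1.$$

This matrix is nonexpansive by Lemma 2.

When $l=l_1$, the terms $e_1\wedge e_2$ cancel, so $U(l_1)e_1=e_1+O(\kappa_2^2)$. When $l=l_{j+1}$, the terms $e_{j+1}\wedge e_{j+2}$, if present, cancel. By (13), on the span of $e_j,e_{j+1}$ we then have

$$U(l_{j+1})=I+\frac{\omega_j}N\,e_j\wedge e_{j+1}+O(\delta_j\omega_j).$$

Take $\bar x=(e_1,0,\bar\zeta)$, where $\bar\zeta$ is the first basis vector. Compare $\xi(w_k)$ with the unit vector that rests at $e_1$ during the initial period and then turns uniformly from $e_j$ to $e_{j+1}$ during the $j$th following period. Nonexpansiveness lets us add the errors:

- The initial period contributes $O(n\kappa_2^2)=o(1)$. During it, (12) does not increase the distance to $e_1$.
- The $j$th turn contributes $O(\delta_j)$.
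- During the turns, (12) contributes $O(\sum_jn_j/n)=o(1)$.
- Inertia contributes at most $10^{-7}$.

As long as the schedule is followed, we therefore have

$$\|\xi(w_k)\|\ge\tfrac12\quad(k\le n),\qquad\|\xi(w_n)-e_J\|\le\tfrac12.\tag{15}$$

**Step 3: Making rule (4) follow the schedule.** We construct the run one iteration at a time. Assign $\chi=0$ at every $y_k^1$. Do the same at $w_k$, unless the schedule requires $\lambda_{k+1}^1<\lambda_k^1$.

Write $l=\lambda_k^1$, $v=v(w_k)$ and $\phi=\phi(w_k)$. If $\chi(w_k)=0$, then $v(y_k^1)$ equals

$$\hat v=v+\frac{l\,(\phi-(\eta+c)v)}{1+lc}.$$

At the other iterations we shall have $v(y_k^1)\ge\hat v$. In all cases,

$$v(z_k^1)=\frac{v-l\eta\,v(y_k^1)+l\phi(y_k^1)}{1+lc}.\tag{16}$$

The corresponding formulas for $g_2$ have $l=1$ and $-2\phi$ in place of $\phi$. Since $\phi(y_k^i)=(1+O(\delta))\phi$,

$$v(z_k^1)\le\frac{v_+}2+\frac{3\phi}{2(1+c)},\qquad v(z_k^2)\le\frac{v_+}2-\frac{3\phi}{2(1+c)}.$$

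Hence $v(w_{k+1})\le(1-1/N)v_++\varepsilon_{k+1}$, which gives $v(w_k)\le O(k^{-2})$. By (14) and (15), $\phi\ge\kappa_1/2\ge1/n$. It follows that

$$\hat v-v\ge\frac\phi{2c}\qquad(n/2\le k\le n).\tag{17}$$

Suppose the schedule now requires a change from $l_j$ to $l_{j+1}$. For a trial value $\chi=\chi(w_k)\in[0,\chi_0]$, define $b=b(w_k)\ge\hat v$ by

$$b-\hat v=\frac{lc}{1+lc}\,\chi S,\qquad S=b-v.$$

At $b$, the subdifferential in the $v$-variable of the objective defining $y_k^1$ is

$$(1+lc)(b-\hat v)+lc\,[-\chi S,\chi S].$$

This contains zero, so $v(y_k^1)=b$.

For $\chi=0$, the step size remains $l_j$. For $\chi=\chi_0$, formulas (16) and (17) give $v(z_k^1)=\hat v+O(S/c)$, and hence $|v(z_k^1)-b|=\chi_0S+O(S/c)$. The $\xi$-components of $s_k^1$ and $t_k^1$ are $O(\delta\phi)=O(S/c)$. Therefore

$$h(w_k,y_k^1)=-L'S^2,\qquad h(w_k,z_k^1)=O(S^2/c),\qquad\|s_k^1\|^2+\|t_k^1\|^2=(1+O(1/c))S^2.$$

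Rule (4) then gives

$$\lambda_{k+1}^1\le\frac\mu{2(L'-\eta)}+O(1/c)<1-\delta\le l_{j+1}.$$

The new step size depends continuously on $\chi$. Some value of $\chi$ thus produces exactly $l_{j+1}$, and we assign that value.

**Step 4: Consistency.** By induction, the last nonzero coordinate of $\zeta(w_k)$ has index $2k-1$ for $k\le n$. Also $\zeta(y_k^1)=\zeta(w_k)$. Points from different iterations are therefore distinct. By (17), $y_k^1\ne w_k$ whenever the step size changes. Our finitely many assignments do not conflict, and they extend to continuous functions $b$ and $\chi$.

The resulting admissible problem has the run just constructed. By (15) and (17),

$$r_n\ge\frac{\kappa_J}{4c}=\frac{\delta^{19}}{4c},$$

which does not depend on $n$. □

**Remark 2.** Up to iteration $n$, all step sizes in this example lie in $[(1-\delta)\lambda,\lambda]$, and $\delta$ can be as small as we wish. The problem depends on $n$, so there is no conflict with convergence on each fixed problem.

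## 4. A Matrix Example

The experiments in [1] use $g_i(x,y)=\langle A_ix,y-x\rangle$ with symmetric positive definite matrices. We show that the rate is lost in the same form of problem when the monotone matrices need not be symmetric. For an $\ell$-Lipschitz operator $A_i$, condition (2) holds with $L=\ell/2$. Put

$$q=\sqrt{\mu/(2-\mu)}\in(0,1).$$

**Theorem 3.** *Restrict the supremum $\mathcal R_n$ for the MISE Algorithm to bifunctions $g_i(x,y)=\langle A_ix,y-x\rangle$, with $A_i$ monotone and $\ell$-Lipschitz on $H$.*

*(a) If $\lambda\ell\le q$, then $\mathcal R_n=O((\log n)^{-a})$ for some $a>0$.*

*(b) If $\lambda\ell>q$, $N\ge4$ and $R\ge10^8$, then $\limsup_{n\to\infty}\mathcal R_n>0$. This remains true when the $A_i$ are matrices and $C=H$ has dimension $O(\sqrt{\log n})$.*

**Proof.** For (a), note that $y_k^i$ and $z_k^i$ are the projections onto $H_k^i$ of $w_k-\lambda_k^iA_iw_k$ and $w_k-\lambda_k^iA_iy_k^i$. Hence $\|t\|\le q\|s\|$, and

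$$2\lambda_k^i\Delta\le2q\|s\|\|t\|\le\frac{2q^2}{1+q^2}\left(\|s\|^2+\|t\|^2\right)=\mu\left(\|s\|^2+\|t\|^2\right).$$

No step size changes, and Theorem 1 applies.

For (b), use the normalization and scales of Section 3. Fix a sufficiently small $\delta$ and let $J$ be large. We say that $A_i$ *fires* at iteration $k$ if $\lambda_{k+1}^i<\lambda_k^i$.

**Step 1: The rule for a matrix.** Let $\|A\|<1$, and let the current step size be $l\le1$. If $A^2w=0$, nothing changes. Otherwise put $Q=\|A^2w\|/\|Aw\|$. Rule (4) becomes

$$l^+=\min\Big\{l,\ \frac\mu2\Big(l+\frac1{lQ^2}\Big)\Big\}.$$

Thus $A$ fires exactly when $lQ>q$. Since $x+1/x$ decreases on $(0,1]$,

$$\min\Big\{l,\frac\mu2(1+Q^{-2})\Big\}\le l^+\le\frac qQ.\tag{18}$$

**Step 2: The matrices.** Take an orthonormal basis consisting of $e_0,\dots,e_{J+1}$ and $e_j',e_j''$ for $1\le j\le J$. Denote the coordinates of $w_k$ by $\xi_j,\xi_j',\xi_j''$. The direction $e_j'$ will cause a firing, and $e_j''$ will delay it until the right moment. Define

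$$S_j=\sigma_j\,e_j\wedge e_{j+1}+\kappa_j\,e_j\wedge e_j'+\nu_j\,e_{j-1}\wedge e_j''.$$

Let $\Lambda_j$ be diagonal, with entry $q/(1-\delta_j)$ on $e_j'$, entry $q/2$ on $e_j''$, and zeros elsewhere. We call $S_j+\Lambda_j$ *block $j$*. Explicitly,

$$\begin{aligned}(S_j+\Lambda_j)w_k={}&-\nu_j\xi_j''e_{j-1}-(\sigma_j\xi_{j+1}+\kappa_j\xi_j')e_j+\sigma_j\xi_je_{j+1}\\&+\Big(\kappa_j\xi_j+\frac{q\,\xi_j'}{1-\delta_j}\Big)e_j'+\Big(\nu_j\xi_{j-1}+\frac q2\xi_j''\Big)e_j''.\end{aligned}\tag{19}$$

Let $[j]\in\{1,2,3\}$ be the residue of $j$ modulo $3$, and set

$$A_i=\sum_{[j]=i}(S_j+\Lambda_j),\qquad i=1,2,3.$$

The blocks in each sum act on mutually orthogonal subspaces. Each $A_i$ is monotone, and $\|A_i\|\le q+O(\delta)<\min\{\ell,1\}$.

Let $X$ be the norm of the component of $A_iw_k$ in the span of the $e_j'$, and let $Y$ be the norm of the remaining component. Then

$$Q\le q\left(\frac{X^2+Y^2/4}{X^2+Y^2}\right)^{1/2}+O(\delta).$$

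For small $\delta$, this gives the following test:

$$X=O(Y)\quad\Longrightarrow\quad A_i\text{ does not fire.}\tag{20}$$

The fourth matrix cancels the rotations of block $j$ when its step size has a specified value $l_j\in[\frac12,1]$. These values will be chosen successively and are provisionally equal to $1$. Put

$$W_j(l)=lS_j-l^2(S_j\Lambda_j+\Lambda_jS_j),\qquad W=N\omega_0\,e_0\wedge e_1+\sum_jW_j(l_j).$$

These matrices are skew. Let $P_j$ be the projection onto the five coordinates of block $j$. Each coordinate lies in at most three blocks, so for a suitable constant $K$ the diagonal matrix $D=K\sum_j\nu_j^2P_j$ satisfies $\langle Dx,x\rangle\ge16\|Wx\|^2$.

For small $\delta$, the matrix $T=D-W$ has norm at most $q/4$, and $\|D\|\le1/16$. Define $A_4=\frac12(I-\sqrt{I-4T})$ by its power series. Then

$$A_4-A_4^2=T,\qquad\|A_4x\|\le2\|Tx\|,\qquad\|A_4^\top x\|\le2\|T^\top x\|.$$

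Consequently,

$$\langle A_4x,x\rangle\ge\langle Dx,x\rangle-8\|Wx\|^2-8\|Dx\|^2\ge0.$$

So $A_4$ is monotone. It never fires, because $\|A_4\|<q$. Set $A_i=0$ for $i>4$.

Writing $l$ for $\lambda_k^{[j]}$ in the $j$th summand, we obtain

$$z_k-w_k=\Big(\omega_0\,e_0\wedge e_1-\frac DN+\frac1N\sum_j\big[W_j(l_j)-W_j(l)-l\Lambda_j+l^2\Lambda_j^2+l^2S_j^2\big]\Big)w_k.\tag{21}$$

Let $V_j$ be spanned by $e_0,\dots,e_j$ and by the $e_i',e_i''$ with $i<j$. The vectors $e_{i-1}$ and $e_i$ are eigenvectors of $S_i^2$. Hence (21) shows that

$$V_j\text{ is invariant while }\lambda_k^{[j]}=l_j\text{ and }\lambda_k^{[j+1]}=l_{j+1}.\tag{22}$$

Take $\bar x=10^{-3}e_0+(1-10^{-6})^{1/2}e_1$. Inertia and (12) also preserve $V_j$. By Lemma 2, $\|w_k\|\le1+10^{-7}$.

We shall find iterations $k_1<\dots<k_{J-1}$ with the following property.

**Property $(P_j)$.** All iterates up to $w_{k_j}$ lie in $V_j$. The numbers $l_i$ with $i\le j+1$ have been chosen in $[1-\delta_i/4,1]$. At iteration $k_j$,

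$$0<\xi_{j-1}\le\delta_j^2,\qquad\xi_j\ge0.95,\qquad\lambda^{[j]}=l_j,\qquad\lambda^{[j+1]}=l_{j+1}.$$

If $j\ge2$, then also $1-2\delta_{j-1}\le\lambda^{[j-1]}\le1-\delta_{j-1}/2$.

**Step 3: Proof of $(P_1)$.** Take $l_1=l_2=1$, and let $k_1$ be the first iteration with $\xi_0\le\delta_1^2$. Before then, $w_k\in V_1$ and nothing fires. Indeed, $X\le2\kappa_1\le2Y$ for $A_1$, while $X=0$ for $A_2$ and $A_3$.

During this period,

$$z_k-w_k=\omega_0(e_0\wedge e_1)w_k+O(\delta_1\omega_0),$$

which has norm at most $1.01\omega_0$. Induction using (12) gives

$$\|z_k-\bar x\|\le\|w_k-\bar x\|+1.01\omega_0\le\frac{1.01\,\omega_0(k+1)}{1+\gamma\beta}+2\cdot10^{-7}.\tag{23}$$

Thus $k_1>k_*:=\lfloor10^{-4}/\omega_0\rfloor$. Since $\gamma\beta/(1+\gamma\beta)<2/3$, it also follows that

$$\|w_{k+1}-z_k\|\le\gamma\beta\alpha_k\|z_k-\bar x\|+\varepsilon_{k+1}\le0.7\,\omega_0\qquad(k_*\le k<k_1).\tag{24}$$

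By (23), $\xi_0\le0.0012$ at iteration $k_*$, and $\xi_1\ge0.99$ for $k\le\min\{k_1,0.009/\omega_0\}$. Between these times, $\xi_0$ decreases at each iteration by at least $\omega_0/4$ and at most $2\omega_0$. Hence $k_1\le0.005/\omega_0$, and $(P_1)$ holds with $\xi_1\ge0.99$.

For all later $k$, we have $\|w_{k+1}-z_k\|=O(1/k_*)=O(\omega_0)$.

**Step 4: $(P_j)$ implies $(P_{j+1})$ for $j\le J-2$.** Choose $l_{j+2}=\lambda_{k_j}^{[j+2]}$. This does not alter the earlier iterates or step sizes, since $W_{j+2}(\cdot)$ vanishes on $V_j$. Moreover, $l_{j+2}\ge1-2\delta_{j-1}=1-\delta_{j+2}/4$.

Let $k_{j+1}$ be the first $k>k_j$ with $\xi_j\le\delta_{j+1}^2$. Consider the iterations from $k_j$ until the earliest of three times: $k_{j+1}$, time $k_j+10N/\omega_j$, and the first firing of $A_{[j+1]}$ or $A_{[j+2]}$. Throughout this period, $w_k\in V_{j+1}$ by (22).

*The step sizes.* Only blocks of index at most $j$ contribute to $A_{[j]}w_k$. For this matrix, $Q\le q/(1-\delta_j)+O(\delta_j^2)$, so

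$$\tfrac\mu2(1+Q^{-2})\ge1-(2-\mu)\delta_j-O(\delta_j^2)\ge1-2\delta_j.$$

By (18), all step sizes remain at least $1-2\delta_j$.

*The auxiliary coordinates.* For $i\le j$, the coordinates $\xi_i'$ and $\xi_i''$ vanish at $k_i$. In (21), the terms $-l\Lambda_i+l^2\Lambda_i^2$ contract them by a factor bounded away from $1$. Summing the geometric series gives

$$\xi_i'=O\big(\sigma_i+\kappa_i\max|l_i-\lambda^{[i]}|\big),\qquad\xi_i''=O\big(\sigma_i+\nu_i\max|(l_i-\lambda^{[i]})\xi_{i-1}|\big),\tag{25}$$

where the maxima are over the iterations since $k_i$. In particular, both coordinates are $O(\nu_i)$, and $\xi_i'=O(\sigma_i)$ for $i\in\{j-1,j\}$. By (13), for each $i\le j+2$ the older blocks $i-3,i-6,\dots$ contribute only $O(\sigma_i)$ to $A_{[i]}w_k$.

*The main coordinates.* Put $\xi=\sum_i\xi_ie_i$. By (13), (21) and (25), the corresponding component of $z_k-w_k$ is

$$b_k(e_j\wedge e_{j+1})\xi+b\,(e_{j-1}\wedge e_j)\xi+O(\delta_j\omega_{j-1}),\tag{26}$$

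where

$$b_k=\frac{(l_j-\lambda_k^{[j]})\sigma_j}N\in\Big[0,\frac{2\omega_j}N\Big],\qquad\frac{\omega_{j-1}}{4N}\le b\le\omega_{j-1}.$$

The period has length $O(1/\omega_j)$, and $\omega_{j-1}/\omega_j=\delta_j/2$. Let $\varrho$ be the value of $\xi_j$ at $k_j$, and put $\varphi_k=\sum_{k_j\le m<k}b_m$. Comparison with exact rotations gives

$$(\xi_j,\xi_{j+1})=\varrho(\cos\varphi_k,\sin\varphi_k)+O(\delta_j),\qquad\xi_{j-1}=O(\delta_j).\tag{27}$$

*Neither $A_{[j+1]}$ nor $A_{[j+2]}$ fires before $k_{j+1}$.* For $A_{[j+1]}$, formula (19) gives

$$X=O(\kappa_{j+1}),\qquad Y\ge\nu_{j+1}\xi_j\ge\kappa_{j+1}.$$

For $A_{[j+2]}$, we have $X=0$ if $j=1$. If $j\ge2$, this matrix contains blocks $j-1$ and $j+2$. By (19), (25) and (27), $X=O(\sigma_{j-1})$, whereas

$$Y\ge\max\{\sigma_{j-1}|\xi_j|-\kappa_{j-1}|\xi_{j-1}'|,\ \nu_{j+2}|\xi_{j+1}|\}\ge\sigma_{j-1}/2.$$

In each case (20) applies.

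*The matrix $A_{[j]}$ fires promptly.* During the first $\lceil20N\delta_j/\omega_j\rceil$ iterations, the iterate moves by $O(\delta_j)$, so $\xi_j\ge0.9$. By (26), $\xi_{j-1}$ decreases at each of them by at least $\omega_{j-1}/(10N)$ and at most $O(\omega_{j-1})$. For $j\ge2$, this uses $\|w_{k+1}-z_k\|=O(\omega_0)=O(\delta_j\omega_{j-1})$. For $j=1$, it uses (24), which persists with an additional error $O(\delta_1\omega_0)$.

At one of these iterations we therefore have $0<\xi_{j-1}=O(\omega_{j-1})$, and until then $0<\xi_{j-1}\le\delta_j^2$. By (25), $\xi_j''=O(\sigma_j)$ at that iteration. Formula (19) now gives

$$A_{[j]}w_k=\kappa_j\xi_je_j'+O(\sigma_j).$$

Since $\sigma_j=\delta_j\kappa_j$, the $e_j'$-coordinate accounts for a fraction $1-O(\delta_j^2)$ of the norm of this vector. Thus $Q\ge q/(1-\delta_j)-O(\delta_j^2)$. By (18), the next step size is at most $1-\delta_j/2$. From then on, $b_k\ge\omega_j/(4N)$.

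*The turn is completed.* If the period lasted $10N/\omega_j$ iterations, $\varphi_k$ would pass $2$, and (27) would make $\xi_j$ negative. So the period ends at $k_{j+1}$. At that time, $0<\xi_j\le\delta_{j+1}^2$, because each increment of $\xi_j$ is $O(\omega_j)$. By (27), $\xi_{j+1}\ge\varrho-O(\delta_j)$.

The constants do not depend on $j$, and $\sum_j\delta_j\le2\delta$. Starting from the value $0.99$ in Step 3, we get $\xi_{j+1}\ge0.99-O(\delta)\ge0.95$. This proves $(P_{j+1})$.

**Step 5: Conclusion.** At $n=k_{J-1}$, property $(P_{J-1})$ and (19) give

$$r_n\ge0.95\,l_{J-1}\kappa_{J-1}\ge\delta^{20}.$$

This bound does not depend on $J$. On the other hand, $n>10^{-4}/\omega_0\ge10^{-4}\,2^{J(J+1)/2}$, and the dimension is $3J+2$. Letting $J\to\infty$ completes the proof. □

## 5. Conclusions

For monotone systems, with the parameter choices of Section 3 and a large enough bound on the initial data, the MISE Algorithm has a uniform last-iterate rate exactly when $N=1$ or its initial step size is already so small that no adaptation can occur. With four or more members, the failure occurs even for matrices. A uniform guarantee is recovered, without knowledge of $L$, by synchronizing the step sizes or by returning the iterate with the smallest residual.

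The lower bounds concern the worst case, and their constants are far from optimized. We have not determined the best rate of the synchronized variant. Whether Theorem 3(b) holds for $N=2$ or $N=3$ also remains open.
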